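# When Motor Noise Replaces Exploration: Optimal Regret for Almost Every Linear Plant with Known Control-Dependent Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Models of motor learning usually add an exploratory signal to the motor command. This paper shows that the unmeasured, control-dependent noise of the actuators can make that signal unnecessary. The plant is linear, discrete-time and fully observed, and both system matrices are unknown. The noise is Gaussian, with known statistics and a nondegenerate additive part. The target is a risk-neutral or risk-sensitive gain, assumed mean-square stabilizing and of full row rank. If the actuator noise has no continuous symmetry, a certainty-equivalent learner identifies almost every such plant without an exploratory signal, an initial stabilizing gain, or sign information. Its regret is almost surely asymptotic to $\gamma\log T$ for an explicit $\gamma$, and no controller has a smaller constant on a set of plants of positive measure. If the noise has a continuous symmetry, the best almost-sure regret is of order $\sqrt T$, up to a logarithmic factor, for almost every plant.**

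## I. INTRODUCTION

The noise in a motor command grows with the size of the command [2]. Whether this noise only degrades movement or also serves learning is a long-standing question. Subjects with more variable movements have been observed to learn faster [3], and it has been proposed that the nervous system uses its variability for exploration [4].

Cui, Pang and Jiang [1] proposed a mechanism that learns a risk-sensitive optimal gain in the presence of such noise. It requires a rank condition, which is enforced by an added exploratory input. Behind this requirement lies a classical obstacle. Under a feedback $u=-Kx$, the mean motion reveals only $A-BK$, so a learner that trusts its current estimate can settle on a wrong gain [5], [6]. Actuator noise cannot serve as a regressor, since it is not measured.

For additive noise, the price of this obstacle is understood. With $A$ and $B$ unknown, the optimal regret is of order $\sqrt T$ [7]. Polylogarithmic regret is possible if one of the matrices is known [8], [9], or if other structure makes the optimal controller identifiable from its own data [10]–[12]. Exact logarithmic constants are known for minimum-variance regulators [13], [14]. For control-dependent noise, a regret exponent $3/4$ was obtained in an episodic problem with scalar state [15].

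This paper determines the optimal regret exponent for every known Gaussian actuator noise that is linear in the command. The answer depends on one linear-algebraic property of the noise, which we call rigidity. For almost every plant whose target gain is mean-square stabilizing and of full row rank, the following hold almost surely.

1. If the noise is rigid, a learner that always applies the optimal gain of its current estimate finds the true plant and has regret $(\gamma+o(1))\log T$ (Theorem 1).
2. No controller improves the constant $\gamma$ (Theorem 2).
3. If the noise is not rigid, no controller has regret $o(\sqrt T)$, while $O(\sqrt T\log T)$ is attainable (Theorem 3).

Even rigid noise determines $B$ only up to finitely many reflections. Each plant therefore has mirror images that produce exactly the same data under its optimal gain. The key to Theorem 1 is that the learner's own estimation errors, although they vanish, accumulate enough information to exclude these images.

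Several ideas are borrowed. Identification through heteroskedasticity is known in econometrics [16]. We use Bayesian embedding as in [17] and hysteresis switching as in [18]. The almost-everywhere form of the lower bounds follows [19], and the perturbations that preserve $A-BK$ come from [6], [7], [10].

Section II formulates the problem and proves the three theorems. Section III applies them to noise models for arm reaching, and Section IV concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $|v|_G^2=v^\top Gv$. "Almost every" refers to Lebesgue measure. Positive constants $c,C$ may change from line to line.

## II. LEARNING FROM CONTROL-DEPENDENT NOISE

### A. Optimal Control and Regret

Consider the discrete-time counterpart of the arm model [1, Eq. (34)],

$$x_{t+1}=Ax_t+B\Big(u_t+\sum_{k=1}^qC_ku_tw_{k,t}\Big)+\zeta_t, \tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $x_0$ is fixed. The noises $w_{k,t}\sim\mathcal N(0,1)$ and $\zeta_t\sim\mathcal N(0,W)$ are independent and unmeasured, and $W\succ0$. The learner knows $C_k$, $W$ and the cost parameters. It does not know $\theta=(A,B)$.

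A *controller* is any causal, possibly randomized, rule for choosing $u_t$. Put $z_t=(x_t,u_t)$ and $\mathcal F_t=\sigma(z_0,\dots,z_t)$, and let $\mathbb P_\theta$ be the law of the data. Given $\mathcal F_t$, the next state is Gaussian with mean $Ax_t+Bu_t$ and covariance $\Sigma_\theta(u_t)$, where

$$\Sigma_\theta(u)=W+BN(u)B^\top,\qquad N(u)=\sum_kC_kuu^\top C_k^\top .$$

For weights $Q,R\succ0$, the target gain $K$ is defined by

$$\begin{aligned}P&=Q+K^\top\bar RK+(A-BK)^\top\tilde P(A-BK),\\ \tilde P&=(P^{-1}-\alpha W)^{-1},\quad H=\bar R+B^\top\tilde PB,\quad K=H^{-1}B^\top\tilde PA .\end{aligned}\tag{2}$$

We treat two cases together.

- *Risk-neutral:* $\alpha=0$ and $\bar R=R+\sum_kC_k^\top B^\top PBC_k$. Then $u=-Kx$ minimizes the average of $|x|_Q^2+|u|_R^2$ for (1).
- *Risk-sensitive:* $\alpha\in\mathbb R$ and $\bar R=R$. Then $K$ is the exponential-quadratic gain [20] of the plant without control-dependent noise. This is the target adopted in [1].

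A solution of (2) is *stabilizing* if the derivative in $P$ of the right side of the first equation has spectral radius below one. Such a solution is unique. Let $\Theta$ be the set of plants for which it exists, $P,\tilde P\succ0$, the gain $K$ stabilizes (1) in mean square, and $\operatorname{rank}K=m$. The last condition implies $\operatorname{rank}B=m$.

In the risk-neutral case, $\Theta$ contains every mean-square stabilizable plant with $\det A\ne0$ and $\operatorname{rank}B=m$. In both cases, the implicit function theorem shows that $\Theta$ is open and that $K(\theta)$ and $H(\theta)$ are smooth. We write $\dot K[h]$ for the derivative of $K$ in the direction $h$.

The *regret* is

$$\mathcal R_T(\theta)=\sum_{t<T}|\delta_t|^2_{H(\theta)},\qquad \delta_t=u_t+K(\theta)x_t .$$

Each term is the Bellman gap of $u_t$ in the problem that defines $K$. In the risk-neutral case,

$$|\delta_t|_H^2=|x_t|_Q^2+|u_t|_R^2-\operatorname{Tr}(PW)+\mathbb E\big[|x_{t+1}|_P^2\mid\mathcal F_t\big]-|x_t|_P^2 .$$

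Thus $\mathcal R_T$ is the excess cost, up to a martingale and a boundary term.

*Lemma 1:* Let $\theta\in\Theta$.

(a) If $\Omega N(u)+N(u)\Omega^\top=0$ for all $u$, then $\dot K[(B\Omega K,B\Omega)]=H^{-1}\Omega^\top\bar RK$.

(b) If $\det A\ne0$ and $0\ne\Xi\in\mathbb R^{m\times m}$, then $\Xi\dot K[h]\neq0$ for some $h$.

*Proof:* Put $A_c=A-BK$. For fixed $P$, the gain $K$ minimizes the right side of the first equation in (2), and

$$\bar RK=B^\top\tilde PA_c. \tag{3}$$

Hence $\dot P=0$ in every direction in which that right side has zero derivative at fixed $P$ and $K$.

(a) At fixed $P$ and $K$, this direction changes neither $A_c$ nor $BN(u)B^\top$ to first order, and so it does not change $\bar R$. Thus $\dot P=0$. Differentiating (3) gives $H\dot K=\Omega^\top B^\top\tilde PA_c=\Omega^\top\bar RK$.

(b) By (3), $A=(I+B\bar R^{-1}B^\top\tilde P)A_c$, so $A_c$ is invertible. If $n\ge2$, take $h=((A_c^\top\tilde P)^{-1}U,0)$ with $U$ skew-symmetric. Then $\dot P=0$ and $\Xi\dot K[h]=\Xi H^{-1}B^\top A_c^{-\top}U$, which is nonzero for some $U$.

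If $n=1$, take $h=(A,0)$. Since $AA_c>0$, the derivatives of $P$ and $\tilde P$ are positive. Also $K=AB\tilde P/(R+b\tilde P)$ with $b>0$ fixed, so $\dot K[h]\ne0$. ∎

We will use three standard results.

- **(F1)** [21, Thm. 2.18] Let $Y_t$ be martingale differences, $1<r\le2$, and $a_t$ positive, nondecreasing and predictable. Then $\sum_{s\le t}Y_s=o(a_t)$ almost surely on the event that $a_t\to\infty$ and $\sum a_t^{-r}\mathbb E[|Y_t|^r\mid\text{past}]<\infty$.
- **(F2)** [22] For a centered Gaussian vector $Z$, the quantity $\mathbb E\min\{b,|a+Z|^2\}$ is smallest at $a=0$.
- **(F3)** [23, Thm. 1] Consider a regression with predictable regressors and martingale noise of bounded conditional fourth moments. Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of the Gram matrix. On the event that $\lambda_{\min}\to\infty$ and $\log\lambda_{\max}=o(\lambda_{\min})$, the squared least-squares error is almost surely $O(\log\lambda_{\max}/\lambda_{\min})$.

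### B. Information Carried by the Noise

*Definition 1:* The noise is *rigid* if the only matrix $\Omega$ with $\Omega N(u)+N(u)\Omega^\top=0$ for all $u$ is $\Omega=0$.

These matrices $\Omega$ form the Lie algebra of the symmetry group

$$\mathcal G=\{O\in GL(m):\ ON(u)O^\top=N(u)\text{ for all }u\}.$$

The group always contains $-I$. For $O\in\mathcal G$, define the *mirror image*

$$\Phi_O(\theta)=\big(A+B(O-I)K(\theta),\ BO\big).$$

Let $\ell_\theta(z,x^+)$ be the log transition density and $L_t(\theta)=\sum_{s<t}\ell_\theta(z_s,x_{s+1})$. A plant and its mirror image have equal covariances, and their means differ by $B(O-I)\delta_t$. Therefore

$$L_T(\Phi_O(\theta))-L_T(\theta)=\sum_{t<T}\big(a_t^\top\varepsilon_t-\tfrac12|a_t|^2\big),\qquad a_t=\Sigma_\theta(u_t)^{-1/2}B(O-I)\delta_t, \tag{4}$$

where the $\varepsilon_t$ are standard Gaussian innovations under $\mathbb P_\theta$.

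The Fisher information $J_\theta(z)$ of one transition is given, for $h=(h_A,h_B)$, by

$$h^\top J_\theta(z)h=|h_Ax+h_Bu|^2_{\Sigma^{-1}}+\tfrac12\operatorname{Tr}\Big[\big(\Sigma^{-1}(h_BNB^\top+BNh_B^\top)\big)^2\Big], \tag{5}$$

with $\Sigma=\Sigma_\theta(u)$ and $N=N(u)$.

*Lemma 2:* (a) On compact subsets of $\Theta$, the $\theta$-derivatives of $\ell_\theta$ of orders one to three are bounded by $C(1+|z|^2+|x^+|^2)$.

(b) Let the noise be rigid, $\theta\in\Theta$ and $\operatorname{rank}K'=m$. Then $\mathcal G$ is finite and $\int_{|x|\le1}J_\theta(x,-K'x)\,dx\succ0$.

(c) Let the noise be rigid and $\theta\in\Theta$. A plant with the same transition law as $\theta$ at all points $(x,-K(\theta)x)$ equals $\Phi_O(\theta)$ for some $O\in\mathcal G$.

*Proof:* (a) Put $V=B^\top W^{-1}B\succ0$ and $F=N^{1/2}(I+N^{1/2}VN^{1/2})^{-1}N^{1/2}$. Then $0\preceq F\preceq V^{-1}$, and

$$\Sigma^{-1}=W^{-1}-W^{-1}BFB^\top W^{-1},\quad dF=-F\,dV\,F,\quad d\log\det\Sigma=\operatorname{Tr}(F\,dV).$$

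So all $\theta$-derivatives of $\Sigma^{-1}$ and of $\log\det\Sigma$ are bounded uniformly in $u$. The claim follows from the form of the Gaussian density.

(b) Let $\bar N=\sum_kC_kC_k^\top$, which is the sum of $N(u)$ over the standard basis. If $\bar Na=0$ with $a\ne0$, then $\Omega=aa^\top$ violates rigidity. Hence $\bar N\succ0$. The group $\mathcal G$ preserves $\bar N$, so it is compact. Its Lie algebra is zero, so it is finite.

A null direction of the integral satisfies $h_A=h_BK'$ and $h_BN(u)B^\top+BN(u)h_B^\top=0$ for all $u$. The second identity also holds with $\bar N$. Projecting it onto the orthogonal complement of the range of $B$ gives $h_B=B\Omega$ for some $\Omega$. Since $B$ is injective, rigidity gives $\Omega=0$. Thus $h=0$.

(c) Such a plant $(A',B')$ satisfies $B'N(u)B'^\top=BN(u)B^\top$ for all $u$. Using $\bar N$, we see that $B'$ and $B$ have the same range. Hence $B'=BO$ with $O\in\mathcal G$, and equality of the means determines $A'$. ∎

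Let $\nu_\theta$ be the stationary law of $(z_t,x_{t+1})$ under $u=-K(\theta)x$. Its $x$-marginal has a positive density and a finite second moment $X\succeq W$. For rigid noise, Lemma 2(b) allows us to define

$$\mathcal I=\int J_\theta\,d\nu_\theta\succ0,\qquad \gamma(\theta)=\mathbb E\operatorname{Tr}\big(H\dot K[Z]X\dot K[Z]^\top\big),\quad Z\sim\mathcal N(0,\mathcal I^{-1}). \tag{6}$$

By Lemma 1(b), $\gamma(\theta)>0$ whenever $\det A\ne0$.

Call a trajectory *regular for $\theta$* if $T^{-1}\sum_{t<T}f(z_t,x_{t+1})\to\int f\,d\nu_\theta$ for every continuous $f$ of at most quadratic growth. Equivalently, its empirical measures converge to $\nu_\theta$ in the quadratic Wasserstein distance.

*Lemma 3:* Every point of $\Theta$ is the center of a closed ball $\mathcal B\subset\Theta$ for which there are constants $p\in(2,4]$ and $c_1,c_2>0$ such that, for each $\theta\in\mathcal B$, the following hold $\mathbb P_\theta$-almost surely.

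(a) Under any controller, the trajectory is regular for $\theta$ on the event $\mathcal R_T(\theta)=O(T^{2/3})$.

(b) Let $u_t=-K_tx_t+v_t$, where $K_t$ is $\mathcal F_{t-1}$-measurable and $|v_t|\le1$. On the event that $K_t\in K(\mathcal B)$ for all large $t$, we have $\limsup t^{-1}\sum_{s<t}|z_s|^p\le c_1$.

(c) If also the noise is rigid and $v_t\equiv0$, then on the same event $-\nabla^2L_t\succeq c_2tI$ throughout $\mathcal B$ for all large $t$.

*Proof:* Extend the noises to negative times and put $B_t=B(I+\sum_kw_{k,t}C_k)$. Define

$$\Gamma_{t,s}=\sup\|(A-B_{t-1}K_{t-1})\cdots(A-B_sK_s)\|,$$

where the supremum is over $\theta\in\mathcal B$ and all gains in $K(\mathcal B)$.

For a ball of radius zero, mean-square stability gives an integer $l$ with $\mathbb E\Gamma_{l,0}^2<1$. By dominated convergence, $\mathbb E\Gamma_{l,0}^p<1$ for a small positive radius and some $p\in(2,4]$. Submultiplicativity and independence then give $\|\Gamma_{t,s}\|_{L^p}\le C\rho^{t-s}$ with $\rho\in(0,1)$.

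(a) Let $x^*_t$ be the stationary trajectory under $K(\theta)$ driven by the same noises. The difference $e_t=x_t-x_t^*$ satisfies $e_{t+1}=(A-B_tK)e_t+B_t\delta_t$. By the Cauchy–Schwarz inequality,

$$\sum_{t\le T}|e_t|^2\le O(1)+C\sum_{s<T}Y_s|\delta_s|^2,\qquad Y_s=\|B_s\|^2\sum_{t>s}\rho^{s-t}\Gamma_{t,s+1}^2 .$$

The $Y_s$ have a common finite mean, and $Y_s$ is independent of $\mathcal F_s$. Hence

$$\sum_s\frac{Y_s|\delta_s|^2}{(1+\sum_{j\le s}|\delta_j|^2)^{5/4}}$$

has finite expectation. It follows that $\sum_{t\le T}|e_t|^2=O((1+\mathcal R_T)^{5/4})$, which is $o(T)$ on the given event. So the Wasserstein distance between the empirical measures of the two trajectories tends to zero. The stationary trajectory is regular by the ergodic theorem.

(b) For a random time $s_0$ and all $t\ge s_0$,

$$|x_t|\le\Gamma_{t,s_0}|x_{s_0}|+\sum_{s=-\infty}^{t-1}\Gamma_{t,s+1}\big(|\zeta_s|+\sup_{\mathcal B}\|B_s\|\big).$$

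The first term tends to zero. The second is stationary, ergodic and in $L^p$.

(c) By (b), there is a constant $a$ such that the times $s$ with $|z_{s-1}|\le a$ have lower density at least $1/2$. At these times, the conditional density of $x_s$ is bounded below on the unit ball. For large such $s$, Lemma 2(b) and compactness give

$$\mathbb E\big[J_\theta(z_s)1_{\{|x_s|\le1\}}\mid\mathcal F_{s-1}\big]\succeq8c_2I$$

for some $c_2>0$. Apply (F1) to these truncated terms, and with $r=p/2$ to the Hessians of $\ell_\theta$. For large $t$ this yields

$$-\nabla^2L_t(\theta)=\sum_{s<t}J_\theta(z_s)+o(t)\succeq3c_2tI .$$

By Lemma 2(a) and part (b), the Hessian varies over $\mathcal B$ by at most $Ct\operatorname{diam}\mathcal B$ for large $t$. All constants remain valid when $\mathcal B$ is shrunk, so we may arrange that $C\operatorname{diam}\mathcal B\le c_2$. ∎

### C. Learning Without Exploration

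Cover $\Theta$ by the interiors of countably many balls $\mathcal B_1,\mathcal B_2,\dots$ from Lemma 3. The cover depends only on known quantities.

> **Algorithm 1: Certainty-Equivalent Learning**
>
> Set $u_0=0$ and $i_{-1}=1$. For $t=0,1,\dots$:
>
> 1. Compute probabilities $\pi_t(i)\propto2^{-i}\operatorname{vol}(\mathcal B_i)^{-1}\int_{\mathcal B_i}e^{L_t(\vartheta)}d\vartheta$.
> 2. If $\max_i\pi_t(i)\le2\pi_t(i_{t-1})$, keep $i_t=i_{t-1}$. Otherwise let $i_t$ maximize $\pi_t$.
> 3. Let $\hat\theta_t$ be a measurably chosen maximizer of $L_t$ over $\mathcal B_{i_t}$.
> 4. Apply $u_{t+1}=-K(\hat\theta_t)x_{t+1}$.

The algorithm is deterministic, and each gain it uses is the target gain of its current estimate. We first analyze it when it settles on a ball that contains the true plant.

*Lemma 4:* Let the noise be rigid and let $\theta$ be interior to $\mathcal B_i$. Almost surely on the event that $i_t=i$ for all large $t$, we have $\hat\theta_t\to\theta$ and the trajectory is regular for $\theta$. Moreover, for each bounded continuous $G(u)\succeq0$,

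$$\frac1{\log T}\sum_{t<T}|\delta_t|^2_{G(u_t)}\to\int\mathbb E\,|\dot K[Z]x|^2_{G(u)}\,d\nu_\theta . \tag{7}$$

*Proof:* The score $S_t=\nabla L_t(\theta)$ has martingale increments with conditional covariance $J_\theta(z_t)=O(1+|z_t|^2)$. By (F1) and Lemma 3(b), $S_t=o(t^{3/5})$. Since $L_t(\hat\theta_t)\ge L_t(\theta)$, Lemma 3(c) gives

$$|\hat\theta_t-\theta|\le2|S_t|/(c_2t)=o(t^{-2/5}).$$

Hence $\mathcal R_T=O(T^{1/5})$, and the trajectory is regular. In particular, $-\nabla^2L_t(\theta)/t\to\mathcal I$. Eventually $\nabla L_t(\hat\theta_t)=0$, so by Lemma 2(a),

$$\hat\theta_t-\theta=(\mathcal I^{-1}+o(1))S_t/t. \tag{8}$$

We claim that for any matrices $M_t\succeq0$ with Cesàro limit $M$,

$$\frac1{\log T}\sum_{1\le t<T}\frac{S_t^\top M_tS_t}{t^2}\to\operatorname{Tr}(M\mathcal I). \tag{9}$$

Realize the noises as Brownian increments, and interpolate each increment of $S$ by conditional expectations. This makes $S$ a continuous local martingale. Each increment is a quadratic polynomial in Gaussian variables, so its conditional $p$th moment is $O(1+|z_t|^p)$.

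Fix a vector $v$. The Burkholder–Davis–Gundy inequality and (F1) with $r=p/2$ show that the quadratic variation of $v^\top S$ is $(v^\top\mathcal Iv+o(1))t$. The Dambis–Dubins–Schwarz theorem then gives a Brownian motion $\beta$ with

$$v^\top S_t=\beta\big((v^\top\mathcal Iv+o(1))t\big).$$

Fix $\lambda\in(1,2)$ and put $t_j=\lceil\lambda^j\rceil$. Apply the ergodic theorem to the scaling $\beta(\cdot)\mapsto\lambda^{-1/2}\beta(\lambda\,\cdot)$. The $o(1)$ in the time change is absorbed by applying it also to the squared modulus of continuity of $\beta$. By polarization in $v$, we obtain two facts:

- The Cesàro means over $j$ of $S_{t_j}S_{t_j}^\top/t_j$ tend to $\mathcal I$.
- The Cesàro means of $\max_{t_j\le t<t_{j+1}}|S_t-S_{t_j}|^2/t_j$ are eventually at most $C(\lambda-1)$.

The sum of $M_t/t^2$ over the $j$th block is $((1-\lambda^{-1})M+o(1))/t_j$, and there are $\log T/\log\lambda+O(1)$ blocks. By Minkowski's inequality, the square root of the left side of (9) is eventually within $C\sqrt{\lambda-1}$ of

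$$\Big(\frac{1-\lambda^{-1}}{\log\lambda}\operatorname{Tr}(M\mathcal I)\Big)^{1/2}.$$

Letting $\lambda\downarrow1$ along a sequence proves (9).

By (8), $\delta_{t+1}=-\dot K[\mathcal I^{-1}S_t]x_{t+1}/t+o(|S_t||x_{t+1}|/t)$. Apply (9) with $h^\top M_th=|\dot K[\mathcal I^{-1}h]x_{t+1}|^2_{G(u_{t+1})}$ for the main term, and with $M_t=|x_{t+1}|^2I$ for the remainder. This gives (7). ∎

*Theorem 1:* Let the noise be rigid. For almost every $\theta\in\Theta$, Algorithm 1 satisfies, $\mathbb P_\theta$-almost surely,

$$\hat\theta_t\to\theta\qquad\text{and}\qquad\lim_{T\to\infty}\frac{\mathcal R_T(\theta)}{\log T}=\gamma(\theta).$$

*Proof:* Draw an index $\iota$ with probabilities $2^{-i}$, draw $\theta$ uniformly from $\mathcal B_\iota$, and run the algorithm. Call the joint law $\mathsf P$. The prior of $\theta$ is equivalent to Lebesgue measure on $\Theta$, so it suffices to argue $\mathsf P$-almost surely.

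*Step 1: Switching stops.* We have $\pi_t(i)=\mathsf P(\iota=i\mid\mathcal F_t)$. By martingale convergence and Scheffé's lemma, this tends to $\pi_\infty(i)=\mathsf P(\iota=i\mid\mathcal F_\infty)$ uniformly in $i$.

Let $\mu=\max_i\pi_\infty(i)>0$. Once the uniform error stays below $\mu/10$, any switch selects an index whose weight remains above $0.7\mu$. All weights remain below $1.1\mu$, so no further switch occurs. Thus $i_t$ is eventually a constant $i_\infty$, and $\pi_\infty(i_\infty)\ge\mu/2>0$.

*Step 2: The data behave as if the limiting estimate were true.* Let $\mathcal H\in\mathcal F_\infty$ be the event that $\hat\theta_t$ converges to some $\vartheta\in\Theta$ and

1. the trajectory is regular for $\vartheta$;
2. $\mathcal R_T(\vartheta)/\log T\to\gamma(\vartheta)$;
3. $L_t(\vartheta)-L_t(\Phi_O(\vartheta))\to+\infty$ for every $O\in\mathcal G\setminus\{I\}$.

On $\{\iota=i_\infty\}$, Lemma 4 gives the convergence and the first two properties, with $\vartheta=\theta$. For the third, apply (7) with

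$$G(u)=(O-I)^\top B^\top\Sigma_\theta(u)^{-1}B(O-I).$$

Almost surely $\det A\ne0$, so the limit in (7) is positive by Lemma 1(b). Hence $\sum|a_t|^2=\infty$ in (4), and (F1) gives the third property. Consequently,

$$0=\mathsf P(\mathcal H^c,\ \iota=i_\infty)=\mathsf E\big[1_{\mathcal H^c}\,\pi_\infty(i_\infty)\big].$$

Since $\pi_\infty(i_\infty)>0$, we conclude that $\mathsf P(\mathcal H)=1$.

*Step 3: The true plant is a mirror image of $\vartheta$.* For bounded continuous $f$, the averages of $f(z_t,x_{t+1})-\mathbb E_\theta[f\mid z_t]$ tend to zero by (F1). By regularity, the function $f-\mathbb E_\theta[f\mid z]$ integrates to zero under $\nu_\vartheta$. Let $f$ range over a countable determining class. Then $\theta$ and $\vartheta$ have the same transition law at almost every point $(x,-K(\vartheta)x)$, and hence at all such points by continuity. Lemma 2(c) gives $\theta=\Phi_O(\vartheta)$ for some $O\in\mathcal G$.

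*Step 4: The mirror is trivial.* By Sard's theorem, almost every $\theta$ is a regular value of each of the finitely many maps $\Phi_O$. Fix such a $\theta$. The set $\bigcup_O\Phi_O^{-1}(\theta)$ is then countable and does not depend on the data.

For each $\vartheta'$ in this set, $\exp(L_t(\vartheta')-L_t(\theta))$ is a nonnegative $\mathbb P_\theta$-martingale, so it is almost surely bounded. The same therefore holds for $\vartheta$. If $O\ne I$, this contradicts the third property of $\mathcal H$. Hence $\vartheta=\theta$, and the second property completes the proof. ∎

### D. Limits of Learning

A controller can be tuned to one plant and have zero regret there. Lower bounds valid for all controllers must therefore allow an exceptional set of plants.

*Theorem 2:* Let the noise be rigid. For every controller and almost every $\theta\in\Theta$,

$$\limsup_{T\to\infty}\frac{\mathcal R_T(\theta)}{\log T}\ge\gamma(\theta)\qquad\mathbb P_\theta\text{-almost surely}.$$

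*Proof:* Suppose that the set $\mathcal E$ of pairs (plant, trajectory) violating the inequality has positive measure under $d\theta\,d\mathbb P_\theta$. By Lemma 3(a), we may assume that its trajectories are regular for their plants.

Balls with rational center and radius are countable. After shrinking $\mathcal E$, we may therefore assume that $\gamma$ is bounded on it and that one closed ball $\mathcal B\subset\Theta$ has two properties. Every plant $\theta$ occurring in $\mathcal E$ is interior to $\mathcal B$, and $-\int\nabla^2\ell_{\vartheta}\,d\nu_\theta\succ0$ for all $\vartheta\in\mathcal B$. Give $\theta$ the uniform prior on $\mathcal B$, call the joint law $\mathsf P$, and let $\hat\theta_t$ maximize $L_t$ on $\mathcal B$.

On $\mathcal E$, regularity and Lemma 2(a) show that $\nabla L_t(\theta)/t\to0$ and that $\nabla^2L_t/t$ converges uniformly on $\mathcal B$. Hence $\hat\theta_t\to\theta$. The posterior density of $h=\sqrt t(\theta-\hat\theta_t)$ is proportional to

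$$\exp\big(L_t(\hat\theta_t+h/\sqrt t)-L_t(\hat\theta_t)\big)$$

on its support. This function is eventually at most $e^{-c|h|^2}$ and tends to $e^{-h^\top\mathcal Ih/2}$. So on $\mathcal E$, the posterior law of $h$ tends to $\mathcal N(0,\mathcal I^{-1})$ in total variation.

Let $\mathcal E'\in\mathcal F_\infty$ consist of the trajectories $\omega$ for which $\hat\theta_\infty=\lim\hat\theta_t$ exists and $(\hat\theta_\infty,\omega)\in\mathcal E$. On $\mathcal E'$, the posterior tends to the point mass at $\hat\theta_\infty$. It also tends almost surely to the law of $\theta$ given $\mathcal F_\infty$. Thus $\mathcal E=\mathcal E'$ up to a null set, and $\mathsf P(\mathcal E\mid\mathcal F_t)\to1_{\mathcal E}$.

For $b>0$, put

$$r_t=\min\{b,\ t|\delta_t|_H^2\},\qquad g_b(x)=1_{\{|x|\le b\}}\,\mathbb E\min\{b,\ |\dot K[Z]x|_H^2\}.$$

On $\mathcal E$, uniformly for bounded $h$ and $|x_t|\le b$,

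$$\sqrt t\,\big(u_t+K(\hat\theta_t+h/\sqrt t)x_t\big)=\sqrt t\,\big(u_t+K(\hat\theta_t)x_t\big)+\dot K[h]x_t+o(1).$$

The first term on the right does not depend on $h$. By (F2), $\mathsf E[r_t\mid\mathcal F_t]\ge g_b(x_t)-o(1)$ on $\mathcal E$. Since $r_t$ is bounded and $\mathsf P(\mathcal E\mid\mathcal F_t)\to1_{\mathcal E}$,

$$\mathsf E[1_{\mathcal E}r_t]\ge\mathsf E[1_{\mathcal E}g_b(x_t)]-o(1).$$

Divide by $t\log T$ and sum over $1\le t<T$. On the left, use the reverse Fatou lemma and $\sum r_t/t\le\mathcal R_T$. On the right, use regularity, noting that $g_b$ is bounded and $\nu_\theta$-almost everywhere continuous. This gives

$$\mathsf E\Big[1_{\mathcal E}\limsup\frac{\mathcal R_T}{\log T}\Big]\ge\mathsf E\Big[1_{\mathcal E}\int g_b\,d\nu_\theta\Big].$$

As $b\to\infty$, the right side increases to $\mathsf E[1_{\mathcal E}\gamma]$. This contradicts the definition of $\mathcal E$. ∎

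*Theorem 3:* Suppose that the noise is not rigid.

(a) For every controller and almost every $\theta\in\Theta$, $\limsup\mathcal R_T(\theta)/\sqrt T>0$ almost surely.

(b) There is one controller with $\mathcal R_T(\theta)=O(\sqrt T\log T)$ almost surely for almost every $\theta\in\Theta$.

*Proof:* (a) Take $\Omega\ne0$ violating Definition 1. Then $e^{s\Omega}\in\mathcal G$ for all $s$. Put $s=T^{-1/4}$ and $\theta_s=\Phi_{e^{s\Omega}}(\theta)$. Let $\mathsf M$ be the measure $d\theta\,d\mathbb P_\theta$. Fix a closed ball in $\Theta$, and let $\mathcal E$ be the set where $\theta$ lies in this ball and $\mathcal R_T(\theta)=o(\sqrt T)$. We show that $\mathsf M(\mathcal E)=0$.

In (4) we have $\sum|a_t|^2\le Cs^2\mathcal R_T(\theta)\to0$ on $\mathcal E$. By Lenglart's inequality, the likelihood ratio $\Lambda_T=e^{L_T(\theta_s)-L_T(\theta)}$ tends to one in measure on $\mathcal E$.

By Lemma 1(a) and $\operatorname{rank}K=m$, we have $\|K(\theta_s)-K(\theta)\|\ge cs$ on the ball for small $s$. By Lemma 3(a), $T^{-1}\sum x_tx_t^\top\to X\succeq W$ almost everywhere on $\mathcal E$. Hence there is $c_0>0$ such that, almost everywhere on $\mathcal E$ and for large $T$,

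$$\mathcal R_T(\theta_s)\ge c\sum_{t<T}|(K(\theta_s)-K(\theta))x_t|^2-C\mathcal R_T(\theta)\ge c_0\sqrt T .$$

Given $\epsilon>0$, choose $f(\theta,\omega)\in[0,1]$ with $\int|f-1_{\mathcal E}|\,d\mathsf M<\epsilon$ that is continuous in $\theta$ and depends on finitely many time steps. Put

$$D_T=\int f\,1_{\{\mathcal R_T(\theta)\ge c_0\sqrt T\}}\,d\mathsf M .$$

By the definition of $\mathcal E$, $\limsup D_T\le\epsilon$. For large $T$, the map $\theta\mapsto\theta_s$ is injective on the ball, with Jacobian tending uniformly to one. Changing variables gives

$$D_T\ge(1-o(1))\int_{\mathcal E}f(\theta_s,\omega)\,1_{\{\mathcal R_T(\theta_s)\ge c_0\sqrt T\}}\,\Lambda_T\,d\mathsf M .$$

Fatou's lemma yields $\liminf D_T\ge\int_{\mathcal E}f\,d\mathsf M\ge\mathsf M(\mathcal E)-\epsilon$. So $\mathsf M(\mathcal E)\le2\epsilon$ for every $\epsilon$.

(b) Let $\tilde\theta_t$ be the least-squares estimate with weights $(1+|z_s|^2)^{-1}$. Its regressors are $\phi_s=z_s/\sqrt{1+|z_s|^2}$. In Algorithm 1, replace $\hat\theta_t$ by the projection of $\tilde\theta_t$ onto $\mathcal B_{i_t}$. Add to $u_t$ an independent vector, uniform on the sphere of radius $t^{-1/4}$. Step 1 of Theorem 1 is unchanged.

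Work on $\{\iota=i_\infty\}$. As in Lemma 3(c), at a set of times of lower density at least $1/2$, every unit vector $(a,b)$ satisfies

$$\mathbb E\big[((a,b)^\top\phi_s)^2\mid\mathcal F_{s-1}\big]\ge c\big(|a-K_s^\top b|^2+s^{-1/2}|b|^2\big)\ge c's^{-1/2}.$$

For adapted $Y_s\in[0,1]$, the process $\exp\sum(\frac12\mathbb E[Y_s\mid\mathcal F_{s-1}]-Y_s)$ is a supermartingale. Markov's inequality on a $1/t$-net of the unit sphere and the Borel–Cantelli lemma give, for large $t$,

$$\lambda_{\min}\Big(\sum_{s<t}\phi_s\phi_s^\top\Big)\ge c\sqrt t-C\log t. \tag{10}$$

By (F3), $|\tilde\theta_t-\theta|^2=O(t^{-1/2}\log t)$. Projection does not increase this error, so Lemma 3(b) gives $\mathcal R_T=O(\sqrt T\log T)$.

Now consider the event that (10) holds for some constants and that $\tilde\theta_t$ has a limit $\vartheta\in\Theta$ with $\mathcal R_T(\vartheta)=O(\sqrt T\log T)$. It lies in $\mathcal F_\infty$, so it has probability one by the argument of Step 2. Finally, (10) and (F3) show that $\vartheta=\theta$. ∎

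*Remark 1:* The learner must know the level of its noise. Suppose that the gains are $\sigma C_k$ with $\sigma>0$ unknown. Take $\Omega=I$ and replace $\sigma$ by $e^{-s}\sigma$ along the curve $\theta_s$. The covariance is again unchanged, so the proofs of Lemma 1(a) and Theorem 3(a) apply. The $\sqrt T$ lower bound then holds for almost every $(\theta,\sigma)$, even if the noise is rigid.

## III. APPLICATION TO ARM-REACHING MOVEMENT

### A. Models of Motor Noise

The planar arm in [1, Eq. (33)] has

$$N(u)=u_x^2g_1g_1^\top+u_y^2g_2g_2^\top,\qquad g_1=(c_1,c_2)^\top,\quad g_2=(c_2,c_1)^\top,$$

where $c_1,c_2$ now denote the noise coefficients. The condition in Definition 1 reduces to $\Omega g_1=\Omega g_2=0$. So this noise is rigid exactly when $c_1^2\ne c_2^2$, which holds for the values $0.0075$ and $0.0025$ used there. The same computation shows that independent nonzero noise on each of $m$ muscles is rigid.

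Noise parallel and perpendicular to a planar command, as in [24], has

$$N(u)=c_\perp^2|u|^2I+(c_\parallel^2-c_\perp^2)uu^\top .$$

If $c_\parallel^2\ne c_\perp^2$, summing over a basis shows that $\Omega$ is skew-symmetric. It then commutes with every $uu^\top$, so it is zero and the noise is rigid. If $c_\parallel^2=c_\perp^2$, every rotation is a symmetry. Thus the optimal regret is logarithmic for elongated noise, but of order at least $\sqrt T$ for isotropic noise.

An Euler discretization of the arm has the form (1), with $W\succ0$ once some position noise is included. A particular sparse pair $(A,B)$ could lie in the exceptional set of Theorem 1. Lemma 4 has no exceptional set, and applies to such a pair once a ball containing it in its interior is known.

### B. Effect of the Noise Level

Scale a rigid noise by a known factor $\sigma$, and suppose that $\theta\in\Theta$ at $\sigma=0$. By (5), $\mathcal I$ is block diagonal in the coordinates $(h_A-h_BK,\ h_B)$. As $\sigma\to0$, each moment of $\nu_\theta$ converges to its Gaussian value. The first block therefore has a positive definite limit. By rigidity, so does the second block divided by $\sigma^4$.

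At $\sigma=0$, Lemma 1(a) with $\Omega=I$ shows that $\dot K$ does not vanish on the second block. Hence $\sigma^4\gamma$ tends to a finite positive limit. For weak noise, a more variable subject thus has a much smaller regret constant, which agrees qualitatively with [3].

## IV. CONCLUSION

For almost every plant in $\Theta$, known Gaussian actuator noise lowers the optimal regret exponent from $1/2$ to zero exactly when it has no continuous symmetry. In that case, a certainty-equivalent learner with no exploratory signal identifies the plant and attains the best possible logarithmic constant. These results are almost-sure and asymptotic. They do not bound the transient or the expected regret from above, and Algorithm 1 is model-based and not claimed to be computationally efficient.
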